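# On the Resolution Limit of Conditional and Unconditional Maximum Likelihood DoA Estimation with Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Likelihood (ML) estimators of the Direction of Arrival (DoA) are valued for resolving closely spaced sources, yet their classical Gaussian description fails once the errors are comparable to the source separation. This paper derives the asymptotic law of the global ML estimates in that region, for a fixed number $K$ of sources, a uniform linear array of $M>2K$ antennas and white Gaussian noise.

For Unconditional ML (UML) we assume Gaussian signals, $N\gg\log M$ snapshots, and a Cramér–Rao Bound (CRB) that is small compared with $1/(M^2\log M)$. Separations, powers and correlations are otherwise arbitrary. The estimates then behave as the roots of a secular equation whose weights are Gaussian with the CRB as covariance, projected when necessary to keep the roots real. The resolution probability is asymptotically the Gaussian measure of an explicit polyhedron. An analogous law holds for Conditional ML (CML) under its own accuracy condition.

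We apply these laws at fixed signal to noise ratio to a cluster of fixed shape and width $\Delta/M$, with $\Delta^2\log M\to0$. CML starts to resolve at $N\asymp\Delta^{-(4K-2)}$ for every nonsingular source covariance. The UML transition occurs at the same order for uncorrelated sources. For almost every source covariance, however, it occurs at $N\asymp\Delta^{-2(K+\nu)}$, where $\nu=\lceil\sqrt{K+1/4}-3/2\rceil$. When the source covariance is unknown, the UML orders are optimal among all estimators in a local minimax sense.

**Index Terms.** Conditional Maximum Likelihood, Unconditional Maximum Likelihood, DoA Estimation, Resolution Probability, Statistical Resolution Limit.

## I. Introduction

Separating sources that lie within one beamwidth is a basic task of array processing, and it is the main reason for accepting the multidimensional search required by ML estimation. Two ML methods are in use. The conditional one treats the source signals as deterministic unknowns, and the unconditional one models them as Gaussian with unknown covariance.

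The small error behavior of both methods is well understood. For a fixed scene and many snapshots they are asymptotically Gaussian, and UML attains the stochastic CRB [2]. Related results cover high signal to noise ratio (SNR) [3] and large arrays [4]. In all these limits the errors become negligible compared with the separations, so resolution is never in doubt.

The threshold region is usually studied by the method of interval errors [5], which compares the cost at the true DoAs with its values at the other local minima of a limiting cost function. Mestre and Vallet [1] supplied the required joint central limit theorem when the array size and the sample size grow together. Their theorem concerns finitely many deterministic points. As they note, it does not control the global minimizer, and they leave both consistency and the convergence of their resolution probability as conjectures.

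A second approach starts from the CRB of closely spaced sources [6]. It declares them resolvable when the separation exceeds the CRB standard deviation [7], or it computes a resolution probability by postulating Gaussian estimates [8]. This leaves open whether an estimator actually reaches that limit. A third line of work proves that the worst-case tolerable noise level for a cluster of $K$ sources and normalized width $\Delta$ is of order $\Delta^{2K-1}$ [9], [10]. Multi-snapshot bounds for subspace methods are given in [11], and [12], [13] are recent studies of closely spaced point sources.

The objective of this paper is to find the law of the global ML estimates when their errors are comparable to the separations. Resolution here means that every source has its own nearby estimate. This event differs from the one used in [1], and we will exhibit a regime with no outliers in which its probability tends to zero. Our main findings are the following.

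1. If the CRB standard deviations are small compared with $1/(M\sqrt{\log M})$, the CRB determines the asymptotic law of UML, however small the separations are. That law is in general not Gaussian.
2. In this range UML reaches the statistical resolution limit of [7], whose order no estimator can improve uniformly over nearby scenes.
3. For a shrinking cluster at fixed SNR, generic source correlation lowers the resolution exponent of UML from $2K-1$ to about $K+\sqrt K$. The exponent of CML remains $2K-1$ for every nonsingular covariance.

The influence of relative phases on two sources, or on coherent ones, is not claimed as new. The $K+\sqrt K$ law arises from partial correlation among many sources. It is consistent with the numerical observation in [1] that UML overtakes CML for correlated sources and large samples.

The proofs use the polynomial parametrization of [14], [15], the weighting of [16], and Chernoff's description of constrained ML estimates as projections [17]. The additional ingredient is inequality (9), by which the Fisher information controls the likelihood over the entire search space, uniformly in the scene.

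Section II introduces the model and states the four theorems, which are proved in Sections III to VI. Section VII concludes, and the appendices prove the auxiliary lemmas.

## II. DoA ML Methods and Main Asymptotic Results

### A. Conditional and unconditional ML

The array collects the snapshots $\mathbf y(n)=\mathbf A\mathbf s(n)+\mathbf n(n)$, $n=1,\dots,N$. The columns of $\mathbf A$ are the steering vectors
$$\mathbf a(\theta)=M^{-1/2}\big[e^{\mathrm i(m-(M-1)/2)\theta}\big]_{m=0}^{M-1}$$
at the true electrical angles $\bar\theta_1,\dots,\bar\theta_K$, and $\dot{\mathbf A}$ contains their derivatives. Distances between angles are taken modulo $2\pi$. We collect the snapshots and signals in $\mathbf Y$ and $\mathbf S$, and write $\hat{\mathbf R}=\mathbf Y\mathbf Y^H/N$.

For a tuple $\theta$ of angles, $V_\theta$ denotes the span of its steering vectors and $\mathbf P_\theta$ the orthogonal projection onto it. An angle repeated $r$ times contributes $\mathbf a$ and its first $r-1$ derivatives. We abbreviate $V=V_{\bar\theta}$ and $\mathbf P=\mathbf P_{\bar\theta}$.

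The CML estimator minimizes $\operatorname{tr}[\mathbf P_\theta^\perp\hat{\mathbf R}]$. The UML estimator minimizes
$$\mathcal L(\mathbf R')=\log\det\mathbf R'+\operatorname{tr}[\mathbf R'^{-1}\hat{\mathbf R}]$$
over $\theta$ and positive definite $\mathbf R'=\sigma'^2\mathbf I+\mathbf B'$, where $\mathbf B'$ is Hermitian with range in $V_\theta$. Exact UML also imposes $\mathbf B'\succeq0$, whereas the concentrated cost studied in [1] does not. Our results hold for both versions. The search covers all $K$-tuples, with no minimum separation, and an estimate is any global minimizer.

Limits are taken along a sequence of scenes in which everything except $K$ may vary.

**(As1)** $K\ge2$ is fixed, $M>2K$, and the true DoAs are distinct. The noise vectors are i.i.d. $\mathcal{CN}(0,\sigma^2\mathbf I)$ and independent of the signals.

For signals with covariance $\mathbf P_s$, let $\mathbf R=\mathbf A\mathbf P_s\mathbf A^H+\sigma^2\mathbf I$. With $\mathbf H=\dot{\mathbf A}^H\mathbf P^\perp\dot{\mathbf A}$, define
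$$\mathbf J_U=\frac{2N}{\sigma^2}\operatorname{Re}\big[\mathbf H\odot(\mathbf P_s\mathbf A^H\mathbf R^{-1}\mathbf A\mathbf P_s)^T\big],\qquad \mathbf J_C=\frac{2}{\sigma^2}\operatorname{Re}\big[\mathbf H\odot(\mathbf S\mathbf S^H)^T\big],$$
and $\mathbf Q=2N\operatorname{Re}[\mathbf H\odot(\mathbf A^H\mathbf A)^{-T}]$. Then
$$\mathbf C_U=\mathbf J_U^{-1},\qquad \mathbf C_C=\mathbf J_C^{-1}(\mathbf J_C+\mathbf Q)\mathbf J_C^{-1}$$
are the stochastic CRB and the classical CML covariance of [2]. We write $\|\delta\|_J^2=\delta^T\mathbf J\delta$.

### B. Secular coordinates and the resolution event

Let $c(t)=\frac12\cot(t/2)$, $q_\theta(t)=\prod_k\sin\frac{t-\theta_k}2$ and $q=q_{\bar\theta}$. Every candidate $K$-tuple $\theta$ has a real partial fraction expansion
$$q_\theta(t)\ \propto\ q(t)\Big[\delta_0-\sum_{k=1}^K\delta_k\,c(t-\bar\theta_k)\Big].\tag1$$
When $\delta_0\ne0$ we normalize $\delta_0=1$ and call $\delta\in\mathbb R^K$ the *coordinates* of $\theta$. The angles are recovered by solving the secular equation
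$$\sum_{k=1}^K\frac{\delta_k}{2\tan((t-\bar\theta_k)/2)}=1,\tag2$$
with $\bar\theta_k$ counted as a root when $\delta_k=0$. Since $|c(t)|\le1/|t|$ on $[-\pi,\pi]$, every real root lies within $\|\delta\|_1$ of a true DoA. If $\delta$ is much smaller than the separations, the roots are close to $\bar\theta_k+\delta_k$. Let $\mathcal D$ be the closed set of those $\delta$ for which all $K$ roots are real.

Choose disjoint open arcs $I_k=(\bar\theta_k-h_k,\bar\theta_k+h_k)$. The sources are *resolved* if each arc contains exactly one estimate, and $P_{res}$ is the probability of this event. Write $\mathbf c_t=[c(t-\bar\theta_k)]_{k=1}^K$.

**Lemma 1.** *A candidate resolves the sources if and only if it has coordinates and they belong to the polyhedron*
$$\mathcal P=\{\delta:\ \mathbf c_t^T\delta<1\text{ for every endpoint }t\text{ of }I_1,\dots,I_K\}.$$
*Moreover, $\mathcal P\subset\mathcal D$.*

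*Proof:* See Appendix A.

We denote by $\Pi(\mathbf C)$ the probability that a $\mathcal N(0,\mathbf C)$ vector belongs to $\mathcal P$. It is a Gaussian distribution function in at most $2K$ variables.

### C. Asymptotic law of the estimates

For UML we need two further assumptions.

**(As2)** The signals are i.i.d. $\mathcal{CN}(0,\mathbf P_s)$, with $\mathbf P_s$ of any rank, and $N/\log M\to\infty$.

**(As3)** $\mathbf J_U$ is invertible and $M^2\log M\,\|\mathbf C_U\|\to0$.

Assumption (As3) compares the CRB with the beamwidth only. The CRB standard deviations may be much larger than the separations.

**Theorem 1.** *Assume (As1)–(As3) and let $\mathbf J=\mathbf J_U$. With probability tending to one the UML estimate has coordinates $\hat\delta$, and $M\|\hat\delta\|_1\to0$ in probability. There is a random vector $\delta^*$, with $\mathbf C_U^{-1/2}\delta^*\to\mathcal N(0,\mathbf I_K)$ in law, such that*
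$$\|\hat\delta-\delta^*\|_J=\min_{\delta\in\mathcal D}\|\delta-\delta^*\|_J+o_P(1),\tag3$$
$$\|\hat\delta-\delta^*\|_J\cdot1\{\text{the }K\text{ estimates are distinct}\}=o_P(1).\tag4$$
*Furthermore, for any choice of the arcs,*
$$P_{res}^{UML}-\Pi(\mathbf C_U)\to0 .\tag5$$

*Proof:* See Section III.

Classical theory draws $\delta\sim\mathcal N(0,\mathbf C_U)$ and returns $\bar\theta+\delta$. In the threshold region the same vector must instead be inserted in (2). If the roots are not all real, it is first projected onto $\mathcal D$, which makes estimates merge.

The result for CML allows any number of snapshots, including one.

**(As4)** $\mathbf S$ is deterministic, $N\ge1$, $\mathbf J_C$ is invertible, and $M^2\|\mathbf J_C^{-1}\|(\log M+\sqrt{N\log M})\to0$.

**Theorem 2.** *Assume (As1) and (As4). Let $\mathbf J=\mathbf J_C$ and $b^2=\operatorname{tr}[\mathbf J_C\mathbf C_C]$. The conclusions of Theorem 1 up to and including (4) hold for CML, with $\mathbf C_C$ in place of $\mathbf C_U$ and with $o_P(b)$ in place of $o_P(1)$ in (3) and (4). If in addition*
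$$b^2\,\mathbf c_t^T\mathbf J_C^{-1}\mathbf c_t=O(1+\mathbf c_t^T\mathbf C_C\mathbf c_t)\quad\text{for every endpoint }t,\tag6$$
*then $P_{res}^{CML}-\Pi(\mathbf C_C)\to0$. Condition (6) holds whenever $b$ is bounded, and in particular when $N$ is bounded.*

*Proof:* See Section IV.

### D. The resolution limit

Let $g_k$ be the smaller of $1/M$ and the distance from $\bar\theta_k$ to the nearest other DoA. If $\{\mathbf C_U\}_{kk}=o(g_k^2)$ for all $k$, then under (As1)–(As3) the UML errors are $o_P(g_k)$. This follows from (5) by taking $h_k$ to be an arbitrarily small multiple of $g_k$. The next result is a converse for all estimators.

**Theorem 3.** *Assume (As1), i.i.d. $\mathcal{CN}(0,\mathbf P_s)$ signals, and $\max_k\{\mathbf C_U\}_{kk}/g_k^2\to\infty$. Then there is a second sequence of scenes, with the same noise power and the same rank of the source covariance, such that:*

- *its DoAs satisfy $|\theta_k'-\bar\theta_k|<g_k/2$ for all $k$, and $|\theta'_k-\bar\theta_k|\ge g_k/(8K)$ for some $k$;*
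- *the total variation distance between the two laws of $\mathbf Y$ tends to zero.*

*Hence no estimator has all errors below $g_k/(16K)$ with probability above $1/2+o(1)$ in both scenes.*

*Proof:* See Section V.

We finally evaluate these limits for a cluster.

**(As5)** $\bar\theta_k=\theta_0+\Delta x_k/M$ with fixed distinct $x_k$, and $\Delta^2\log M\to0$. Moreover $\mathbf P_s=\sigma^2\rho\,\mathbf P_0$, where $\mathbf P_0\succeq0$ is fixed with positive diagonal and $\rho\asymp\Delta^{-2\alpha}$ for a fixed real $\alpha$. Each $h_k$ is half the distance from $\bar\theta_k$ to the nearest other DoA.

Thus $\rho$ is the SNR after array gain, and $\alpha=0$ corresponds to fixed SNR. Write $\mathbf x^r=[x_k^r]_k$, and give the pair $(r,j)$, $0\le r,j<K$, the weight $r+(j-\alpha)_+$. Define $\nu$ as the smallest $w$ for which the real and imaginary parts of the vectors
$$\mathbf x^r\odot(\mathbf P_0\mathbf x^j),\qquad r+(j-\alpha)_+\le w,\tag7$$
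span $\mathbb R^K$. It is finite because no row of $\mathbf P_0$ vanishes. Set
$$t_U=N\rho\,\Delta^{2(K+\nu)},\qquad t_C=N\rho\,\Delta^{2(K+(K-1-\alpha)_+)}.$$

**Theorem 4.** *Assume (As1), (As2) and (As5).*

*(a) We have $\|\mathbf C_U\|\asymp(\Delta/M)^2/t_U$. The probability $P_{res}^{UML}$ tends to one if $t_U\to\infty$, stays away from zero and one if $t_U\asymp1$, and tends to zero if $\Delta^2\log M\ll t_U\ll1$. Theorem 3 applies whenever $t_U\to0$.*

*(b) Let $\mathbf P_0$ be nonsingular. The probability $P_{res}^{CML}$ tends to one if $t_C\to\infty$, stays away from zero and one if $t_C\asymp1$, and tends to zero if $t_C\to0$.*

*(c) For diagonal $\mathbf P_0$, $\nu=(K-1-\alpha)_+$. For $\mathbf P_0=\mathbf F_0\mathbf F_0^H$ and Lebesgue almost every $\mathbf F_0\in\mathbb C^{K\times p}$, $1\le p\le K$,*
$$\nu=\min\big\{w:\ 2\,\#\{(r,j):\ j<p,\ r+(j-\alpha)_+\le w\}\ge K\big\}.\tag8$$
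*For $\alpha=0$ and $p=K$ this equals $\lceil\sqrt{K+1/4}-3/2\rceil$.*

*Proof:* See Section VI.

At fixed SNR the transition therefore occurs at $N\asymp\Delta^{-e}$, with the following exponents $e$. They apply in particular in the regime $M\asymp N$ of [1].

| $K$ | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|
| CML, any nonsingular covariance | 6 | 10 | 14 | 22 | 46 |
| UML, uncorrelated sources | 6 | 10 | 14 | 22 | 46 |
| UML, almost every covariance | 4 | 8 | 10 | 14 | 28 |

When $\Delta^2\log M\ll t_U\ll1$, all UML estimates lie within $o_P(1/M)$ of the cluster and yet $P_{res}^{UML}\to0$. The absence of outliers therefore does not imply resolution.

As an illustration, take two uncorrelated sources of equal power and separation $g$, with $\alpha=0$ and $t_U\asymp1$. By (19) below, the Gaussian vector concentrates on the line $\delta_1=\delta_2$. On that line $\mathcal P$ reduces asymptotically to $|\delta_1|<3g/8$. With $\Phi$ the standard normal distribution function,
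$$P_{res}^{UML}=2\Phi\Big(\tfrac{3}{8}\,g\big/\sqrt{\{\mathbf C_U\}_{11}}\Big)-1+o(1).$$
Treating the estimates themselves as Gaussian would give $1/2$ in place of $3/8$.

## III. Proof of Theorem 1

From now on we rescale so that $\sigma^2=1$, and we write $|\delta|_M=M\|\delta\|_1$. In Sections III to V, unspecified constants depend only on $K$. We need one geometric and one probabilistic lemma.

**Lemma 2.** *There are $M\times M$ matrices $\mathbf E_\delta$, linear in $\delta\in\mathbb R^K$ and with range in $V^\perp$, such that $\|\mathbf E_\delta\|\le|\delta|_M$ and $\mathbf E_\delta\mathbf A=\mathbf P^\perp\dot{\mathbf A}\operatorname{diag}(\delta)$. For every candidate $\theta$ with expansion (1),*
$$\|\mathbf E_\delta\mathbf v\|\le(|\delta_0|+|\delta|_M)\,\|\mathbf P_\theta^\perp\mathbf v\|\qquad\text{for all }\mathbf v\in V.\tag9$$
*If $\delta_0=1$ and $|\delta|_M<1$, then $V_\theta=(\mathbf I-\mathbf E_\delta)^{-1}V$. Finally, for a tuple of any length, moving one angle by $h$ changes $\mathbf P_\theta$ by at most $2M|h|$ in spectral norm.*

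*Proof:* See Appendix B.

**Lemma 3.** *Let $\mathbf X$ be $M\times N$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and let $\mathbf W=\sqrt N(\mathbf X\mathbf X^H/N-\mathbf I)$. Let $\mathcal I$ be a union of $L$ arcs of length $1/M$. For fixed $n$,*
$$\mathbb E\sup_{\theta\in\mathcal I^n}\|\mathbf P_\theta\mathbf W\mathbf P_\theta\|\le C_n\Big(\sqrt{\log2L}+\frac{\log 2L}{\sqrt N}\Big).$$

*Proof:* See Appendix C.

Write $\mathbf Y=\mathbf R^{1/2}\mathbf X$ and $\mathbf T=(\mathbf R-\mathbf I)\mathbf R^{-1/2}$. Lemma 2 shows that
$$\|\delta\|_J^2=2N\|\mathbf E_\delta\mathbf T\|_F^2 .\tag{10}$$

Let $\mathcal E_\theta$ be the subspace associated with the $4K$-tuple $(\bar\theta,\bar\theta,\theta,\theta)$. It contains the true and candidate steering vectors and their derivatives. Let $\mathcal A_\theta$ be the algebra of matrices that are block diagonal with respect to $\mathcal E_\theta\oplus\mathcal E_\theta^\perp$ and scalar on the second block. For $\mathbf Z\in\mathcal A_\theta$,
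$$|\operatorname{tr}[\mathbf Z\mathbf W]|\le w_\theta\|\mathbf Z\|_F,\qquad w_\theta=C\big(\|\mathbf P_{\mathcal E_\theta}\mathbf W\mathbf P_{\mathcal E_\theta}\|+|\operatorname{tr}\mathbf W|/\sqrt M\big).$$
The variable $\operatorname{tr}\mathbf W/\sqrt M$ is centered with unit variance. Also, candidates with $|\delta|_M\le1$ have all their angles within $1/M$ of the true ones. Lemma 3 and (As2) therefore give
$$\sup_\theta w_\theta=O_P(\sqrt{\log M}),\qquad \sup_{\delta\in\mathcal D,\ |\delta|_M\le1}w_\theta=O_P(1).\tag{11}$$

### A. Global localization

For a candidate $\mathbf R'$ define
$$\boldsymbol\Gamma=\mathbf R^{-1/2}\mathbf R'\mathbf R^{-1/2},\qquad\boldsymbol\Xi=\sqrt N(\boldsymbol\Gamma-\mathbf I),\qquad\mathbf Z=\boldsymbol\Gamma^{-1}-\mathbf I .$$
These matrices belong to $\mathcal A_\theta$. If $z_i$ are the eigenvalues of $\mathbf Z$, then
$$N[\mathcal L(\mathbf R')-\mathcal L(\mathbf R)]=N\sum_i[z_i-\log(1+z_i)]+\sqrt N\operatorname{tr}[\mathbf Z\mathbf W].\tag{12}$$
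Since $z-\log(1+z)\ge z^2/(2+2|z|)$, every candidate with $\mathcal L(\mathbf R')\le\mathcal L(\mathbf R)$ satisfies
$$\|\mathbf Z\|_F/(1+\|\mathbf Z\|_F)\le2w_\theta/\sqrt N .$$
The right side is uniformly $o_P(1)$. With probability tending to one these candidates thus form a compact set, so that a minimizer exists, and they all satisfy
$$\|\boldsymbol\Xi\|_F\le Cw_\theta.\tag{13}$$

From $\mathbf P_\theta^\perp\mathbf R'=\sigma'^2\mathbf P_\theta^\perp$ we obtain
$$\mathbf P_\theta^\perp\mathbf T=\mathbf P_\theta^\perp\mathbf R^{1/2}(\mathbf I-\boldsymbol\Gamma)+(\sigma'^2-1)\mathbf P_\theta^\perp\mathbf R^{-1/2}.$$
The number $\sigma'^2$ is an eigenvalue of $\boldsymbol\Gamma$ with multiplicity at least $M-2K\ge M/(2K+1)$. Hence $\sqrt M|\sigma'^2-1|\le C\|\boldsymbol\Gamma-\mathbf I\|_F$. Moreover, $\mathbf R\preceq\|\boldsymbol\Gamma^{-1}\|\mathbf R'$ gives $\|\mathbf P_\theta^\perp\mathbf R^{1/2}\|^2\le\sigma'^2\|\boldsymbol\Gamma^{-1}\|\le2$. At the estimate, therefore,
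$$\sqrt N\|\mathbf P_\theta^\perp\mathbf T\|_F\le C\|\boldsymbol\Xi\|_F=O_P(\sqrt{\log M}).$$

Applying (9) to the columns of $\mathbf T$ yields
$$\|\delta\|_J\le(|\delta_0|+|\delta|_M)\,O_P(\sqrt{\log M}).$$
By (As3), $|\delta|_M=o(1/\sqrt{\log M})\|\delta\|_J$, so the term in $|\delta|_M$ can be absorbed on the left. Since $(\delta_0,\delta)\neq0$, we conclude that $\delta_0\ne0$ with probability tending to one. After normalization,
$$\|\hat\delta\|_J=O_P(\sqrt{\log M}),\qquad|\hat\delta|_M=o_P(1).\tag{14}$$

### B. Separation of the nuisance parameters

Let $\mathbf U$ be an orthonormal basis of $V$, and set
$$\boldsymbol\Sigma=\mathbf U^H\mathbf R\mathbf U,\quad\boldsymbol\Lambda=\mathbf I-\boldsymbol\Sigma^{-1},\quad\mathbf L=\mathbf E_\delta\mathbf U\boldsymbol\Sigma^{1/2},\quad\mathbf F=\sqrt N\mathbf L\boldsymbol\Lambda=\sqrt N\mathbf E_\delta\mathbf T\mathbf U .$$
Then $\|\mathbf F\|_F^2=\|\delta\|_J^2/2$. Since $\boldsymbol\Sigma^{1/2}=\boldsymbol\Sigma^{-1/2}+\boldsymbol\Sigma^{1/2}\boldsymbol\Lambda$, both $\|\mathbf E_\delta\|$ and $\|\mathbf L\|$ are at most
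$$\eta(\delta)=|\delta|_M+\|\delta\|_J/\sqrt N .$$

Suppose $\eta(\delta)\le1/2$. By Lemma 2, the space $\mathbf R^{-1/2}V_\theta$ has the basis $\mathbf U+\mathbf G$, where $\mathbf G=(\mathbf I-\mathbf E_\delta)^{-1}\mathbf L$ has range in $V^\perp$. Its orthonormalization is
$$\tilde{\mathbf U}=(\mathbf U+\mathbf G)(\mathbf I+\mathbf G^H\mathbf G)^{-1/2}=\mathbf U+\boldsymbol\Psi\mathbf L,$$
where
$$\boldsymbol\Psi=\big[\mathbf I+(\mathbf U+\mathbf G)\,\psi(\mathbf G^H\mathbf G)\,\mathbf G^H\big](\mathbf I-\mathbf E_\delta)^{-1},\qquad\psi(u)=\frac{(1+u)^{-1/2}-1}u .$$
The matrix $\boldsymbol\Psi$ is a smooth function of $(\mathbf E_\delta,\mathbf L)$ that equals $\mathbf I$ at the origin. Its derivative is bounded independently of $M$.

Every candidate with coordinates $\delta$ can be written as
$$\boldsymbol\Gamma=\Big(1+\frac{\tau}{\sqrt{NM}}\Big)\mathbf R^{-1}+\tilde{\mathbf U}\Big(\boldsymbol\Lambda+\frac{\boldsymbol\Omega}{\sqrt N}\Big)\tilde{\mathbf U}^H,\tag{15}$$
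with $\tau$ real and $\boldsymbol\Omega$ Hermitian. The optional constraint $\mathbf B'\succeq0$ becomes $\boldsymbol\Lambda+\boldsymbol\Omega/\sqrt N\succeq0$, which does not involve $\delta$. Using $\mathbf I=\mathbf R^{-1}+\mathbf U\boldsymbol\Lambda\mathbf U^H$, we get the exact formula
$$\boldsymbol\Xi=\boldsymbol\Psi\mathbf F\mathbf U^H+\mathbf U\mathbf F^H\boldsymbol\Psi^H+\boldsymbol\Psi\mathbf F\mathbf L^H\boldsymbol\Psi^H+\frac{\tau}{\sqrt M}\mathbf R^{-1}+\tilde{\mathbf U}\boldsymbol\Omega\tilde{\mathbf U}^H .$$

Define $\mathbf D_\delta=\mathbf F\mathbf U^H+\mathbf U\mathbf F^H$ and $\boldsymbol\Upsilon=\tau\mathbf R^{-1}/\sqrt M+\mathbf U\boldsymbol\Omega\mathbf U^H$. The exact formula gives
$$\|\boldsymbol\Xi-\mathbf D_\delta-\boldsymbol\Upsilon\|_F\le C\eta(\delta)\,(\|\delta\|_J+\|\boldsymbol\Omega\|_F).\tag{16}$$
With respect to $V\oplus V^\perp$, the matrix $\mathbf D_\delta$ is block off-diagonal and $\boldsymbol\Upsilon$ is block diagonal. They are therefore orthogonal, with $\|\mathbf D_\delta\|_F=\|\delta\|_J$ and $\|\boldsymbol\Upsilon\|_F\asymp|\tau|+\|\boldsymbol\Omega\|_F$.

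By (14), $\eta(\hat\delta)=o_P(1)$. The second bound in (11) now applies, and (13) improves to $\|\boldsymbol\Xi\|_F=O_P(1)$. By (16), the quantities $\|\hat\delta\|_J$, $\hat\tau$ and $\hat{\boldsymbol\Omega}$ are all $O_P(1)$.

### C. The limit law

Define $\delta^*$ by requiring $\delta^T\mathbf J\delta^*=\operatorname{tr}[\mathbf D_\delta\mathbf W]$ for all $\delta$. For $\|\delta\|_J=1$ the right side is a normalized sum of $N$ i.i.d. centered Gaussian quadratic forms, with unit variance and bounded fourth moment. Lyapunov's theorem gives $\mathbf J^{1/2}\delta^*\to\mathcal N(0,\mathbf I_K)$.

Consider sets on which $\delta\in\mathcal D$ and $(\|\delta\|_J,\tau,\boldsymbol\Omega)$ is bounded. Uniformly on them, (12) equals $\frac12\|\boldsymbol\Xi\|_F^2-\operatorname{tr}[\boldsymbol\Xi\mathbf W]+o_P(1)$. The remainder in (16) belongs to $\mathcal A_\theta$, so by (11) this is
$$\tfrac12\|\delta-\delta^*\|_J^2-\tfrac12\|\delta^*\|_J^2+\tfrac12\|\boldsymbol\Upsilon\|_F^2-\operatorname{tr}[\boldsymbol\Upsilon\mathbf W]+o_P(1).$$
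Let $\delta^\circ$ be a point of $\mathcal D$ nearest to $\delta^*$. Because $0\in\mathcal D$, we have $\|\delta^\circ\|_J\le2\|\delta^*\|_J$. Comparing the minimizer with the admissible point $(\delta^\circ,\hat\tau,\hat{\boldsymbol\Omega})$ proves (3).

If the estimates are distinct, then $\hat\delta$ is interior to $\mathcal D$. The derivative of the cost in any direction $\varepsilon$, with $(\tau,\boldsymbol\Omega)$ held fixed, then vanishes:
$$\operatorname{tr}\big[\boldsymbol\Gamma^{-1}(\partial_\varepsilon\boldsymbol\Xi)\boldsymbol\Gamma^{-1}(\boldsymbol\Xi-\mathbf W)\big]=0 .$$
The matrices $\mathbf E_\delta$, $\mathbf L$ and $\mathbf F$ are linear in $\delta$, and $\eta(\varepsilon)=o(1)$ uniformly over $\|\varepsilon\|_J=1$. Differentiating the exact formula for $\boldsymbol\Xi$ thus gives $\|\partial_\varepsilon\boldsymbol\Xi-\mathbf D_\varepsilon\|_F=o_P(1)$.

This derivative belongs to $\mathcal A_\theta$, since $\mathcal E_\theta$ contains the derivatives of the candidate steering vectors. By (11), the stationarity equation becomes $\varepsilon^T\mathbf J(\hat\delta-\delta^*)=o_P(1)$ uniformly in $\varepsilon$. This is (4).

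### D. The resolution probability

Suppose that exactly one of $\delta^*$ and $\hat\delta$ belongs to $\mathcal P$. Then (3) in the first case, and (4) in the second, show that $\|\hat\delta-\delta^*\|_J=o_P(1)$ on this event. Some constraint of $\mathcal P$ separates the two points. For the corresponding endpoint $t$,
$$|\mathbf c_t^T\delta^*-1|\le o_P(1)\sqrt{1+v_t},\qquad v_t=\mathbf c_t^T\mathbf C_U\mathbf c_t .$$
For $\epsilon\le1/4$, a $\mathcal N(0,v)$ variable lies within $\epsilon\sqrt{1+v}$ of $1$ with probability at most $C\epsilon$, uniformly in $v$. Convergence in law to a nondegenerate Gaussian vector is uniform over convex sets [18]. The event considered therefore has vanishing probability, and $\mathbb P(\delta^*\in\mathcal P)-\Pi(\mathbf C_U)\to0$. Lemma 1 now gives (5). ∎

## IV. Proof of Theorem 2

In this section $\mathbf T=\mathbf A\mathbf S$, so that $\mathbf Y=\mathbf T+\mathbf X$. By Lemma 2,
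$$\|\delta\|_J^2=2\|\mathbf E_\delta\mathbf T\|_F^2,\qquad\delta^T\mathbf Q\delta=2N\|\mathbf E_\delta\mathbf P\|_F^2 .$$
Let $\kappa=KM^2\|\mathbf J^{-1}\|$. Then $|\delta|_M^2\le\kappa\|\delta\|_J^2$ and $K\le b^2\le C(1+N\kappa)$. Assumption (As4) implies $\sqrt N\kappa\to0$, and hence $\sqrt\kappa\,b\to0$.

Up to an additive constant, $N$ times the CML cost is
$$\mathcal C(\theta)=\|\mathbf P_\theta^\perp\mathbf T\|_F^2+2\operatorname{Re}\operatorname{tr}[\mathbf X^H\mathbf P_\theta^\perp\mathbf T]-\sqrt N\operatorname{tr}[(\mathbf P_\theta-\mathbf P)\mathbf W].$$
The middle term involves $\mathbf X$ only through $\mathbf P_{\mathcal E_\theta}\mathbf X\mathbf O$, where $\mathbf O$ is an orthonormal basis of the range of $\mathbf T^H$. The Gaussian matrix $\mathbf X\mathbf O$ has at most $K$ columns. Applying Lemma 3 to it shows that $\|\mathbf P_{\mathcal E_\theta}\mathbf X\mathbf O\|_F$ is $O_P(\sqrt{\log M})$ uniformly in $\theta$, and $O_P(1)$ uniformly over $|\delta|_M\le1$.

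*Localization.* Since $\mathcal C(\hat\theta)\le\mathcal C(\bar\theta)=0$, the quantity $u=\|\mathbf P_{\hat\theta}^\perp\mathbf T\|_F$ satisfies
$$u^2=O_P(\log M+\sqrt{N\log M}).$$
Hence $\sqrt\kappa\,u=o_P(1)$. Inequality (9) gives $\|\delta\|_J\le\sqrt2\,(|\delta_0|+\sqrt\kappa\|\delta\|_J)\,u$. As before, the estimate has coordinates with probability tending to one, and $|\hat\delta|_M=O_P(\sqrt\kappa\,u)=o_P(1)$.

*Local expansion.* Let $\delta\in\mathcal D$ with $|\delta|_M\le1/2$. Since $V_\theta=(\mathbf I-\mathbf E_\delta)^{-1}V$,
$$\mathbf P_\theta^\perp\mathbf T=-\mathbf P_\theta^\perp(\mathbf I-\mathbf E_\delta)^{-1}\mathbf E_\delta\mathbf T,\qquad\mathbf P_\theta=\mathbf P+\mathbf E_\delta\mathbf P+\mathbf P\mathbf E_\delta^H+O(|\delta|_M^2).$$
Here $\mathbf P_\theta$ is a smooth function of $\mathbf E_\delta$, with first and second derivatives bounded independently of $M$. Consequently, in Frobenius norm,
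$$\mathbf P_\theta^\perp\mathbf T=-\mathbf E_\delta\mathbf T+O(|\delta|_M\|\delta\|_J),$$
$$\partial_\varepsilon\mathbf P_\theta^\perp\mathbf T=-\mathbf E_\varepsilon\mathbf T+O(|\delta|_M\|\varepsilon\|_J+|\varepsilon|_M\|\delta\|_J).$$
All the remainders have range in $\mathcal E_\theta$. Put $\zeta(\delta)=2\operatorname{Re}\operatorname{tr}[\mathbf X^H\mathbf E_\delta\mathbf P\mathbf Y]$. Using $\operatorname{tr}[\mathbf E_\delta\mathbf P]=0$, we obtain uniformly
$$\mathcal C=\tfrac12\|\delta\|_J^2-\zeta(\delta)+O_P\big(|\delta|_M\|\delta\|_J(1+\|\delta\|_J)+\sqrt N|\delta|_M^2\big),\tag{17}$$
$$\partial_\varepsilon\mathcal C=\varepsilon^T\mathbf J\delta-\zeta(\varepsilon)+O_P\big((|\delta|_M\|\varepsilon\|_J+|\varepsilon|_M\|\delta\|_J)(1+\|\delta\|_J)+\sqrt N|\delta|_M|\varepsilon|_M\big).\tag{18}$$
These two expansions do not use the limit condition in (As4).

*The limit law.* Define $\delta^*$ by $\delta^T\mathbf J\delta^*=\zeta(\delta)$. The matrix $\mathbf P^\perp\mathbf X$ is independent of $\mathbf P\mathbf Y$. Conditionally on $\mathbf P\mathbf Y$, the linear form $\zeta$ is therefore centered Gaussian, with variance
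$$2\|\mathbf E_\delta\mathbf T+\mathbf E_\delta\mathbf P\mathbf X\|_F^2=\delta^T(\mathbf J+\mathbf Q)\delta+O_P(\sqrt\kappa+\sqrt N\kappa)\|\delta\|_J^2$$
uniformly in $\delta$. It follows that $\mathbf C_C^{-1/2}\delta^*\to\mathcal N(0,\mathbf I_K)$ and $\|\delta^*\|_J=O_P(b)$.

At $\hat\delta$ the remainder in (17) is $o_P(1+\|\hat\delta\|_J^2)$, so $\mathcal C(\hat\theta)\le0$ forces $\|\hat\delta\|_J=O_P(b)$. When $\|\delta\|_J=O(b)$, the remainder in (17) is $o_P(b^2)$. For $\|\varepsilon\|_J=1$ the remainder in (18) is then $O_P(\sqrt\kappa\,b^2+\sqrt N\kappa b)=o_P(b)$. Comparison with the nearest point of $\mathcal D$ proves the analogue of (3), and stationarity proves that of (4).

Under (6), an error of size $o_P(b)$ in the $\mathbf J$-norm changes $\mathbf c_t^T\delta$ by $o_P(1)(1+\mathbf c_t^T\mathbf C_C\mathbf c_t)^{1/2}$. Section III-D then applies with $\mathbf C_C$ in place of $\mathbf C_U$. The last assertion of the theorem follows from $\mathbf J_C^{-1}\preceq\mathbf C_C$ and $b^2\le C(1+N\kappa)$. ∎

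## V. Proof of Theorem 3

Let $l$ maximize $\{\mathbf C_U\}_{ll}/g_l^2$. Take $\delta$ proportional to the $l$th column of $\mathbf C_U$, scaled so that $\max_k|\delta_k|/g_k=1/(4K)$. Then $|\delta|_M\le1/4$ and, with $\mathbf J=\mathbf J_U$,
$$\|\delta\|_J^2=\delta_l^2/\{\mathbf C_U\}_{ll}\le g_l^2/\{\mathbf C_U\}_{ll}\to0 .$$

Use the arcs with $h_k=g_k/2$. Outside $I_k$ we have $|\delta_kc(t-\bar\theta_k)|\le1/(2K)$. Hence $\delta\in\mathcal P$, and by Lemma 1 each arc contains one root $\theta_k'$. At an index where $|\delta_k|=g_k/(4K)$, equation (2) gives $|\delta_kc(\theta'_k-\bar\theta_k)|\le3/2$. Since $|\theta'_k-\bar\theta_k|\le1/10$, this implies $|\theta'_k-\bar\theta_k|\ge|\delta_k|/2=g_k/(8K)$.

Now take $\tau=0$ and $\boldsymbol\Omega=0$ in (15), which gives
$$\mathbf R'=\mathbf I+\mathbf R^{1/2}\tilde{\mathbf U}\boldsymbol\Lambda\tilde{\mathbf U}^H\mathbf R^{1/2}.$$
This is the covariance of a scene with DoAs $\theta'$, unit noise power, and a positive semidefinite source covariance of the same rank as $\mathbf P_s$. The deterministic bound (16) gives $\|\boldsymbol\Xi\|_F\le C\|\delta\|_J\to0$.

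The Kullback–Leibler divergence between the two laws of $\mathbf Y$ is the first term on the right of (12), which is $O(\|\boldsymbol\Xi\|_F^2)$. By Pinsker's inequality the total variation distance tends to zero. The two success events in the statement are disjoint, which proves the last claim. ∎

## VI. Proof of Theorem 4

Constants may now depend on the fixed quantities in (As5). Let $\pi_k=\prod_{l\ne k}(x_k-x_l)$.

**Lemma 4.** *For small $\Delta$, uniformly in $M\ge2K$ and $\mathbf y\in\mathbb C^K$,*
$$\|\mathbf A\mathbf y\|^2\asymp\sum_{r<K}\Delta^{2r}\Big|\sum_kx_k^ry_k\Big|^2,\qquad\|\mathbf P^\perp\dot{\mathbf A}\mathbf y\|^2\asymp M^2\Delta^{2K-2}\sum_{r<K}\Delta^{2r}\Big|\sum_k\pi_kx_k^ry_k\Big|^2 .$$

*Proof:* See Appendix D.

Because $\|\mathbf c_t\|=O(M/\Delta)$, the polyhedron $\mathcal P$ contains a centered ball with radius of order $\Delta/M$. By (20) in Appendix A, it is also contained in such a ball. Thus $\Pi(\mathbf C)$ tends to one, stays away from zero and one, or tends to zero, according as $\|\mathbf C\|M^2/\Delta^2$ tends to zero, is of order one, or diverges.

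### A. Unconditional ML

A Cholesky factorization of the moment matrix $[(\mathbf x^i)^T\mathbf P_0\mathbf x^j]$ gives $\mathbf P_0=\sum_{j\in\mathcal J}\mathbf u_j\mathbf u_j^H$, where $\mathcal J\subset\{0,\dots,K-1\}$ has $\operatorname{rank}\mathbf P_0$ elements. The product $(\mathbf x^i)^T\mathbf u_j$ vanishes for $i<j$ and is nonzero for $i=j$.

For every $j$, the vectors $\mathbf u_i$ with $i\le j$ span the same complex space as the vectors $\mathbf P_0\mathbf x^i$ with $i\le j$. Since the weights are nondecreasing in $j$, we may replace $\mathbf P_0\mathbf x^j$ by $\mathbf u_j$, $j\in\mathcal J$, in (7).

Let $\mathbf B$ have the columns $\sqrt\rho\,\mathbf A\mathbf u_j$, so that $\mathbf R=\mathbf I+\mathbf B\mathbf B^H$. The matrix $[\Delta^{i-j}(\mathbf x^i)^T\mathbf u_j]_{i<K,\,j\in\mathcal J}$ converges to a matrix of full column rank. Lemma 4 therefore gives $\mathbf B^H\mathbf B\asymp\operatorname{diag}(\rho\Delta^{2j})$ in the positive semidefinite order. For the matrix $\mathbf T$ of Section III,
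$$\mathbf T\mathbf T^H=\mathbf B\,[\mathbf I+(\mathbf B^H\mathbf B)^{-1}]^{-1}\mathbf B^H,$$
and the middle factor is of order $\operatorname{diag}(\Delta^{2(j-\alpha)_+})$. Combining (10) with Lemmas 2 and 4 yields
$$\delta^T\mathbf J_U\delta\asymp N\rho M^2\Delta^{2K-2}\sum_{r<K}\sum_{j\in\mathcal J}\Delta^{2(r+(j-\alpha)_+)}\Big|\sum_k\pi_k\delta_kx_k^r\{\mathbf u_j\}_k\Big|^2 .\tag{19}$$

The linear forms of weight at most $\nu$ have no common nonzero real null vector, so the double sum is at least a constant times $\Delta^{2\nu}\|\delta\|^2$. Those of weight below $\nu$ do have one, and on it the sum is $O(\Delta^{2\nu})\|\delta\|^2$. Hence $\|\mathbf C_U\|\asymp(\Delta/M)^2/t_U$.

Assumption (As3) now reads $t_U\gg\Delta^2\log M$. Part (a) follows from Theorem 1 and from $g_k\asymp\Delta/M$.

### B. Conditional ML

We condition on $\mathbf S$. Since $N\to\infty$, we may assume $\mathbf S\mathbf S^H\asymp N\rho\mathbf I$. Put $\mu=N\rho\Delta^{2K-2}$. Lemma 4 gives $\mathbf J_C\asymp M^2\mu\mathbf I$.

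We also have $\|\mathbf Q\|\asymp NM^2$. The upper bound follows from Lemma 2. For the lower bound take $\delta=(1,\dots,1)^T$ and $y_k=1/\pi_k$. Then $\sum_kx_k^ry_k=0$ for $r<K-1$, so $\|\mathbf A\mathbf y\|\asymp\Delta^{K-1}$ while $\|\mathbf E_\delta\mathbf A\mathbf y\|\asymp M\Delta^{K-1}$. Therefore
$$b^2\|\mathbf J_C^{-1}\|\asymp\|\mathbf C_C\|\asymp\frac{\mu+N}{M^2\mu^2}\asymp\frac{(\Delta/M)^2}{t_C}.$$

If $t_C$ is bounded below, then $\mu\gtrsim\Delta^{-2}+\sqrt N/\Delta$. Both (As4) and (6) hold, and Theorem 2 gives the first two assertions.

Suppose now that $t_C\to0$. Choose $\varepsilon$ with $|\varepsilon|_M=1$ and $\varepsilon^T\mathbf Q\varepsilon\asymp N$. A resolving estimate is a stationary point with $|\hat\delta|_M=O(\Delta)$ and $\|\hat\delta\|_J=O(\Delta\sqrt\mu)$. By (18), its existence requires
$$|\zeta(\varepsilon)|\le O_P\big(\Delta\mu+\Delta\sqrt{\mu+N}\big)=o_P\big(\sqrt{\mu+N}\big).$$
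However, $\zeta(\varepsilon)$ is conditionally Gaussian with variance $\varepsilon^T(\mathbf J_C+\mathbf Q)\varepsilon+O_P(\sqrt\mu+\sqrt N)$, which is of order $\mu+N$. The resolution probability therefore tends to zero, which proves (b).

### C. The value of $\nu$

For diagonal $\mathbf P_0$ the vectors in (7) are $\mathbf P_0\mathbf x^{r+j}$. To span $\mathbb R^K$ they must include a pair with $r+j\ge K-1$, and its weight is at least $(K-1-\alpha)_+$. The pairs $(0,j)$ show that this weight suffices.

For rank at most $p$, the set $\mathcal J$ has at most $p$ elements. Counting the vectors $\mathbf x^r\odot\mathbf u_j$ shows that $\nu$ is at least the value $w$ given by (8). Spanning at weight $w$ means that some minor, a real polynomial in the entries of $\mathbf F_0$, is nonzero. It is therefore enough to find one example.

For $j<p$, let $n_j$ be the number of exponents $r$ with $r+(j-\alpha)_+\le w$, so that $2\sum_jn_j\ge K$. Partition $\{1,\dots,K\}$ into sets $S_j,S_j'$ with at most $n_j$ elements each, and put $\mathbf v_j=\mathbf 1_{S_j}+\mathrm i\mathbf 1_{S'_j}$. Vandermonde matrices with distinct nodes are invertible, so the real and imaginary parts of the vectors $\mathbf x^r\odot\mathbf v_j$, $r<n_j$, span $\mathbb R^K$.

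This property survives a small perturbation of the $\mathbf v_j$. We choose the perturbation so that all leading minors of $[(\mathbf x^i)^T\mathbf v_j]_{i,j<p}$ are nonzero. Gaussian elimination then produces vectors $\mathbf u_j$ with the same successive spans and with the triangular property of Section VI-A. The matrix $\mathbf F_0=[\mathbf u_0,\dots,\mathbf u_{p-1}]$ is the required example.

For $\alpha=0$ and $p=K$, the condition in (8) becomes $(w+1)(w+2)\ge K$ with $w$ an integer. This gives the stated value. ∎

## VII. Conclusions

For a fixed number of sources and a uniform linear array, the ML estimates in the resolution threshold region are described by a secular equation with Gaussian weights. For UML this holds whenever the CRB is small compared with $1/(M^2\log M)$ and $N\gg\log M$, and the resolution probability can then be computed from the CRB alone. In a shrinking cluster UML reaches the optimal order of resolution and gains a power of the separation from generic correlation at fixed SNR. CML obtains no such gain from any nonsingular covariance.

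The results are asymptotic and have not been tested numerically here. They do not cover a growing number of sources, other array geometries, or the law of the estimates when sidelobe outliers occur with nonvanishing probability.

## Appendix A: Proof of Lemma 1

Let $\mathcal T_n$ be the span of the functions $e^{\mathrm i(m-n/2)t}$, $0\le m\le n$. The $K+1$ functions $q$ and $q\,c(\cdot-\bar\theta_k)$ are real elements of $\mathcal T_K$. Evaluation at the true DoAs shows that they are independent, so they form a basis. This proves (1).

Let $\delta\in\mathcal P$. The bracket in (1) is positive at all endpoints, while $q$ has opposite signs at the two ends of each arc. Their product therefore has a zero in each arc. A nonzero element of $\mathcal T_K$ has at most $K$ zeros modulo $2\pi$, so these are all its zeros.

Conversely, let $\theta_k\in I_k$ for all $k$. The ratio $q_\theta/q$ is then positive at every endpoint. As $t\to\mathrm i\infty$, the function $c(t)$ tends to a purely imaginary limit. Taking real parts shows that the constant term of $q_\theta/q$ is $\cos(\frac12\sum_k(\theta_k-\bar\theta_k))$. This is positive because $\sum_kh_k\le\pi$. Dividing by it shows that $\delta\in\mathcal P$. Taking residues also gives
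$$\delta_k=\frac{2\sin\frac{\theta_k-\bar\theta_k}2}{\cos\big(\frac12\sum_l(\theta_l-\bar\theta_l)\big)}\prod_{l\ne k}\frac{\sin\frac{\bar\theta_k-\theta_l}2}{\sin\frac{\bar\theta_k-\bar\theta_l}2}.\tag{20}$$
∎

## Appendix B: Proof of Lemma 2

Identify $\mathbf u\in\mathbb C^M$ with the function $f(t)=\mathbf a^H(t)\mathbf u\in\mathcal T_{M-1}$. Then $\|\mathbf u\|^2=\frac M{2\pi}\int_0^{2\pi}|f|^2$, and we use this norm for functions. For an $n$-tuple with $n<M$, polynomial division gives $V_\theta^\perp=q_\theta\mathcal T_{M-1-n}$.

Suppose $f(\phi)=0$. Up to phases, the coefficients of $f(t)/(1-e^{\mathrm i(t-\phi)})$ are partial sums of the modulated coefficients of $f$. By the Cauchy–Schwarz inequality, this quotient has norm at most $M\|f\|$. Since $|c(t)|\le|1-e^{\mathrm it}|^{-1}$, we obtain
$$c(\cdot-\phi)f\in\mathcal T_{M-1},\qquad\|c(\cdot-\phi)f\|\le M\|f\|.\tag{21}$$

Define $\mathbf E_\delta^H$ as zero on $V$ and as multiplication by $\sum_k\delta_kc(\cdot-\bar\theta_k)$ on $V^\perp$. The norm bound follows from (21). The definition is equivalent to
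$$\mathbf E_\delta\mathbf a(t)=\sum_k\delta_kc(t-\bar\theta_k)\mathbf P^\perp\mathbf a(t).$$
Letting $t\to\bar\theta_k$ gives the formula for $\mathbf E_\delta\mathbf A$.

By (1), $V_\theta^\perp=(\delta_0\mathbf I-\mathbf E_\delta^H)V^\perp$. For $\mathbf v\in V$ and a unit vector $\mathbf u\in V^\perp$, it follows that
$$|\mathbf u^H\mathbf E_\delta\mathbf v|=\big|[(\delta_0\mathbf I-\mathbf E_\delta^H)\mathbf u]^H\mathbf P_\theta^\perp\mathbf v\big|\le(|\delta_0|+|\delta|_M)\|\mathbf P_\theta^\perp\mathbf v\| .$$
This proves (9). For $\delta_0=1$, taking orthogonal complements gives $V_\theta=\{\mathbf v:(\mathbf I-\mathbf E_\delta)\mathbf v\in V\}$.

Finally, moving an angle $\phi$ by $h$, with $|h|\le\pi$, multiplies the elements of $V_\theta^\perp$ by $\cos\frac h2-2\sin\frac h2\,c(\cdot-\phi)$. By (21), each unit vector moves by at most $2M|h|$. The two subspaces have equal dimension, so their projections differ by at most the same amount. For $n\ge M$ both projections are the identity. ∎

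## Appendix C: Proof of Lemma 3

The supremum equals that of $|\mathbf u^H\mathbf W\mathbf u|$ over the unit vectors of all the spaces $V_\theta$, $\theta\in\mathcal I^n$. By the last part of Lemma 2, this set has $\epsilon$-nets of cardinality at most $(C_nL/\epsilon)^{3n}$.

For $\|\mathbf u\|,\|\mathbf v\|\le1$, the increment $\mathbf u^H\mathbf W\mathbf u-\mathbf v^H\mathbf W\mathbf v$ is $N^{-1/2}$ times a sum of $N$ independent centered variables with subexponential norm $O(\|\mathbf u-\mathbf v\|)$. By Bernstein's inequality, the expected maximum modulus of $m$ increments with $\|\mathbf u-\mathbf v\|\le\epsilon$ is at most
$$C\epsilon\big(\sqrt{\log2m}+\log(2m)/\sqrt N\big).$$
Link each point of the $2^{-i}$-net to a nearest point of the preceding net, starting from the origin. Summing the bound over $i$ proves the lemma. ∎

## Appendix D: Proof of Lemma 4

Let $\tilde{\mathbf a}(t)=\mathbf a(\theta_0+t/M)$. Let $\mathbf d_0,\dots,\mathbf d_{2K-1}$ be its divided differences on the initial segments of the list $(\Delta x_1,\dots,\Delta x_K,\Delta x_1,\dots,\Delta x_K)$. Uniformly in $M$, we have $\mathbf d_r=\tilde{\mathbf a}^{(r)}(0)/r!+O(\Delta)$.

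Up to phases, the Gram matrix of these derivatives is the moment matrix of $M$ equispaced points in $[-\frac12,\frac12]$. It is nonsingular for $M\ge2K$ and has a nonsingular limit. Hence the $\mathbf d_r$ are uniformly bounded and uniformly linearly independent.

Put $p_r(x)=\prod_{l\le r}(x-x_l)$. Newton's form of Hermite interpolation shows that $\mathbf d_0,\dots,\mathbf d_{K-1}$ span $V$, and that
$$\mathbf a(\bar\theta_k)=\sum_{r<K}\Delta^rp_r(x_k)\,\mathbf d_r,\qquad\mathbf P^\perp\dot{\mathbf a}(\bar\theta_k)=M\Delta^{K-1}\pi_k\sum_{r<K}\Delta^rp_r(x_k)\,\mathbf P^\perp\mathbf d_{K+r}.$$
This proves both estimates with $p_r(x_k)$ in place of $x_k^r$. The change between the two polynomial bases is unit lower triangular. After conjugation by $\operatorname{diag}(\Delta^r)$ it converges to the identity, so the estimates hold as stated. ∎
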